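# CONSTRUCTING PROGRAMS WITH FEW HAND ENTRIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The autoprogrammer of Biermann and Krishnaswamy keeps a shortest program for the traces it has seen and lets that program continue the user's example. We ask how many instructions are left for the user to enter by hand. Suppose the intended program has n instruction instances, at most d ≥ 2 branches after each, and at most r copies of any instruction. Suppose also that every path can be exercised and that examples begin at the start instruction.

With examples in order of length, ties broken alphabetically, the original synthesizer needs Θ(dnr) hand entries in the worst case (3 ≤ r ≤ n/2). Even the best order may need Ω(dn√r). A different choice among the shortest programs reduces the count for ordered examples to (1+o(1))(d−1)n log₂ r as r → ∞. This is optimal among deterministic synthesizers. Consequently, n-state deterministic automata over d letters can be learned in polynomial time from an asymptotically optimal (1+o(1))(d−1)n log₂ n smallest counterexamples. The previous polynomial-time bound was dn². Finally, a user with a spare test and spare instructions, who enters false steps and later overrides them, needs only O(dn) hand entries.

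## 1. INTRODUCTION

A hand entry is an instruction which the user of a programming-by-example system must supply because the system cannot supply it correctly. In the autoprogrammer of Biermann and Krishnaswamy [1], the user carries out sample calculations while the machine maintains a shortest program capable of repeating them. The *continue* command lets this program take the next step. If it offers no step or a wrong one, the user enters the right instruction and the program is revised. The authors invite the reader to see how much of their main example could be done this way, but they give no general bound.

Often many programs are shortest, and the operator Q₃ of [1] takes the one with the least sequence of labels. This looks like a harmless convention. We show that it has a large effect on the user's work. If an instruction occurs r times, Q₃ can require a number of corrections proportional to r for each branch to that instruction. Another rule needs about log₂ r on average over the branches. It still produces a shortest program at every step, and it amounts to resolving each ambiguity the way it was resolved last time.

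Section 2 gives an example and Section 3 the definitions. Section 4 analyzes Q₃. Section 5 presents the new rule and proves matching upper and lower bounds. Section 6 shows that the rule runs in polynomial time, and uses it to close the gap left by Birkendorf, Böker and Simon [2] for learning from smallest counterexamples. Section 7 considers the *override* command.

## 2. DOING AN EXAMPLE

Consider the program of Figure 1. Instructions A and B make no test. Instructions T₁ and T₂ each make a test, and either go straight on or take a side exit.

```
start  A B  A A B  A A A B  T1  T2  halt
                            |   |
                            +---+--->  A A A A  halt
```

FIGURE 1. A program with ten copies of A.

Suppose the user does short examples before long ones, and among examples of equal length goes straight on first. He takes the exit from T₂ and enters A. The synthesizer must decide which copy of A this is, and any existing copy gives a shortest program.

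Q₃ takes the first copy and therefore offers B. After a correction it moves to the block AAB and offers B again. Then it moves to AAAB. It has already made the same three errors at T₁, but it draws no lesson from them.

| Step after T₂ | Correct instruction | Q₃ offers | New rule offers |
|---|---|---|---|
| 1 | A | nothing | nothing |
| 2 | A | B | A |
| 3 | A | B | A |
| 4 | A | B | A |
| 5 | halt | halt | halt |

FIGURE 2. The steps of the second side exit.

The new rule remembers that, the last time an unidentified instance had shown the behavior A, AA or AAA, the next instruction was A. It selects a shortest program accordingly and needs one hand entry here instead of four.

## 3. BASIC DEFINITIONS

Each instruction I has a finite set C(I) of *conditions*, the minterms of the tests made after I. An instruction with no test has one trivial condition, and halt has none. A *program* is a finite set of *instances*, each carrying an instruction, with one transition from each instance for each of its conditions. There is a single start instance. In an *incomplete program* some transitions may be missing.

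A *path from q* is a word of conditions which can be followed from the instance q. A *path*, without qualification, begins at the start instance. We write I(x) for the instruction at the end of a path x.

The intended program P is assumed to be reduced. That is, every instance is reachable, and any two instances are distinguished by the instructions along some word. P has n instances and m transitions. No instruction has more than d conditions or more than r instances, so m ≤ dn. Logarithms are to base 2.

We assume throughout that the user can find data exercising any path of P, that he notes the conditions, and that each trace begins at the start instruction. The traces then amount to a *sample*: a finite prefix-closed set of paths, together with their instructions. An incomplete program *executes* the sample if it follows these paths with the right instructions. A *shortest program* is one which does so with the fewest instances and has no unused transitions.

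A *session* begins with the sample containing only the empty path. Each *step* adds one path xc, where x is already present. A *synthesizer* holds, after each step, an incomplete program executing the sample. It is a *shortest-program synthesizer* if this is always a shortest program.

The user can always retrace x with continue. The step xc is a *hand entry* unless the program held before the step can follow xc and arrives at the instruction I(xc). Only hand entries will be counted.

The synthesizer Q₃ gives distinct positive integer labels to the instances of each instruction. Among all labeled shortest programs, it chooses the one whose sequence of labels along the traces is lexicographically least. We take the traces in order of arrival, as suggested in [1]. Two labelings are therefore compared at the first path entered on which they differ.

Fix an order on conditions, and order words first by length and then alphabetically. Notice that x < y implies xe < ye and ex < ey for every word e. The *orderly session* enters all paths of P in this order. Let u_q be the least path leading to the instance q.

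List the paths from q in increasing order, and let β(q) be the sequence of instructions at their ends. This is the *behavior* of q. The first j terms determine whether there is a (j+1)-st path and what it is, since that path is the least unlisted one-condition extension of a listed path. Hence the behaviors of distinct instances disagree at some position.

A finite sequence is *admissible* if it is a prefix of some behavior. Suppose s is admissible and begins with I, and let c ∈ C(I). Write s^c for the subsequence of s at the positions whose paths begin with c. It is determined by s, is admissible, and is shorter than s.

At any time in the orderly session, the *record* K(x) of a path x is the sequence of instructions I(xe), in increasing order of e, for which xe is in the sample. It is a prefix of the behavior of the instance reached by x. For x in the sample we have

  K(xc) = K(x)^c.  (1)

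Two paths *conflict* if neither record is a prefix of the other. For paths in the sample,

  if x < y and they do not conflict, then K(y) is a prefix of K(x).  (2)

Otherwise K(x) would be a proper prefix of K(y). The next position would correspond to the same word e for both. Then ye would be in the sample while the earlier path xe was not.

## 4. THE COST OF THE LEAST LABELING

We first describe all the shortest programs which arise in the orderly session.

Call a path in the sample *basic* if it conflicts with every earlier path. A basic path stays basic. Only the paths u_q can be basic, and each of them eventually becomes basic. By (1) and (2), an extension of a nonbasic path is nonbasic, so the basic paths are prefix-closed.

A *frontier path* is a nonbasic path bc in the sample with b basic. The *candidates* of a frontier path f are the basic paths which do not conflict with it. They precede f by the definition of basic, and their records extend K(f) by (2). There is at least one candidate, since the least path whose record extends K(f) is basic.

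**Lemma.** At any time in the orderly session, the shortest programs are exactly the following, up to labels. There is one instance for each basic path. The transition from b under c goes to bc if bc is basic, goes to any candidate of bc if bc is a frontier path, and is missing if bc is not in the sample.

Such a program certainly follows the basic paths correctly. Any other path in the sample has the form fe with f a frontier path. If b is the candidate chosen for f, the program arrives at the same instance on fe as on be. Since K(b) extends K(f), the path be is in the sample and I(be) = I(fe). Also be < fe. By induction, the program executes the sample.

Conversely, conflicting paths must reach different instances in any program executing the sample. A shortest program therefore has exactly one instance for each basic path, and it sends each frontier path to a candidate. These transitions already execute the sample, so it has no others. This completes the proof.

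After sufficiently many steps all the u_q are basic and each frontier path has only its correct candidate. From then on P is the only shortest program.

The lemma also tells us what continue will offer. Let w be the next path to be entered. Write w = fe, where f is its shortest prefix which is not basic. Then f = u_q c for some transition (q,c) of P, and we *charge* the step to that transition. The *context* of the step is the record K(f) before the step. Its *outcome* is I(w), which the step appends to K(f).

If the context is empty, then w = f and continue offers nothing. Otherwise let b be the candidate chosen for f. The path be precedes w, so it is in the sample. Continue offers I(be), the term of K(b) which follows the context.

**Theorem 1.** With any shortest-program synthesizer, the orderly session has at most mr hand entries. For d ≥ 2 and odd r with 3 ≤ r ≤ n−3, there is a program on which the orderly session with Q₃ has at least (d−1)(n−r−2)(r−1)/2 hand entries.

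For the upper bound, fix a transition. At most one step charged to it has empty context. Each other hand entry charged to it permanently eliminates a candidate, which has the same instruction as the true target but is not the true target. There are at most r−1 such candidates.

For the lower bound, we first note that Q₃ always chooses the earliest candidate. In every program of the lemma, the first path to reach the instance of a basic path b is b itself. The least labeling therefore numbers the basic paths of each instruction in increasing order. Two such programs first differ at a frontier path, and there the earlier candidate has the smaller label.

Now put r = 2h+1 and k = n−r−2. Take instances y₁, …, y₂ₕ and z of one instruction A, and distinct instructions T₁, …, T_k. All have conditions 1 < 2 < … < d. The start instance leads to y₁, and the other transitions are as follows:

- Condition 1 moves forward along y₁, …, y₂ₕ, T₁, …, T_k, halt.
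- Every other condition takes y₁ to halt, takes yᵢ to yᵢ₋₁ for i > 1, and takes each Tⱼ to z.
- All transitions from z return to z.

Let f be the least path to some Tⱼ, followed by a condition other than 1. The least path to Tⱼ is basic as soon as it is entered, since its instruction is new. Its prefixes, which lead to the yᵢ, are then basic too.

Consider the step which enters f followed by i copies of condition 2, where 1 ≤ i ≤ h. Its context consists entirely of A's. The behavior of yᵢ first departs from A at exactly this position, where it halts. Indeed, reaching T₁ from yᵢ takes more than i moves, and any earlier word contains fewer than i backward moves. Thus yᵢ is still a candidate, while y₁, …, yᵢ₋₁ are not. So Q₃ offers halt, which is wrong. There are (d−1)k choices of f and h choices of i, which completes the proof.

A user who knows P might choose a better order of examples. The next theorem limits what he can gain.

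**Theorem 2.** Let d ≥ 2 and h, k ≥ 1. There is a program with r = (h+1)(h+2)/2 and n = r+h+k+2 such that every session which makes Q₃ produce it has at least (d−1)kh hand entries. In particular, for 3 ≤ r ≤ n/2 and large n, the worst-case cost is Ω(dn√r) however the examples, all beginning at start, are chosen.

We enlarge Figure 1. The program begins with the straight line AB A²B … AʰB, followed by distinct instructions T₁, …, T_k and halt. Each Tⱼ has d−1 side exits. They all lead to a common chain of h+1 copies of A, followed by halt.

Let f be the path through one side exit. Suppose the sample shows exactly ℓ copies of A on this exit, where 1 ≤ ℓ ≤ h. We claim that Q₃ sends f to the beginning of the block of ℓ A's on the initial line.

The positions of that line must have distinct instances, since otherwise the program would cycle without reaching T₁. They were entered before all other paths, so Q₃ labels their A's 1, 2, … in order.

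The transition taken by f is used only by f and its extensions. Redirecting it to the beginning of block ℓ gives a program which executes the sample, has no more instances, and changes no label before the first occurrence of f. Hence the label of f is at most that of the beginning of block ℓ. An instance with a smaller label begins a run of fewer than ℓ A's, so it cannot serve. The claim follows.

At this stage the program is wrong, because it offers B after these ℓ A's. It is also wrong if f has not been entered at all, because the transition is then missing. The user must therefore extend every side exit past each of ℓ = 1, …, h, and each extension is a hand entry. This completes the proof.

The lemma and the upper bound in Theorem 1 are essentially known. Minimal machines for samples complete up to a given length were constructed by Trakhtenbrot and Barzdin [8]. Ordered samples were treated by Porat and Feldman [6] and, in the form of smallest counterexamples, in [2, 3].

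## 5. A BETTER CHOICE OF SHORTEST PROGRAM

Arrange the records of the basic paths in a prefix tree. Since they conflict with one another, they are its leaves. A sequence with two or more one-term continuations in this tree is a *fork*. The *pointer rule* keeps at each fork a pointer to one continuation, and does the following after each step.

1. If a sequence has just become a fork, its pointer is set to the continuation it had before. If it had none, any continuation is used.
2. If the context of the step is now a fork, its pointer is set to the outcome of the step.
3. For each frontier path f, the rule walks down the tree from K(f), following the pointer at each fork. The leaf reached is the candidate chosen for f.

By the lemma, this gives a shortest program at every stage of the orderly session. Should the user depart from the order, the system can revert to Q₃.

**Theorem 3.** With the pointer rule, the orderly session for P has at most

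  (m − n + 1) log r + 2m + n

hand entries.

The factor m−n+1 is the number of transitions outside a spanning tree of the flowchart. The synthesizer is not told n or r, and it does not know in advance which transitions belong to the tree.

We begin the proof with the following property.

> If two successive steps with the same nonempty context s have the same outcome J, the second is not a hand entry.

Steps with other contexts may intervene. After the first step, some basic record extends sJ. If s is then a fork, its pointer is J and remains J until the second step. If s is not then a fork, J is its only continuation, and the pointer is set to J if s becomes a fork in the meantime. In either case the candidate used at the second step has a record extending sJ, so continue offers J.

Next we assign weights to the steps. They depend on P and are used only in the proof. For admissible s, let N(s) be the number of instances whose behaviors begin with s. Put ν(s) = 1 if s is empty. If s begins with the instruction I, define recursively

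  ν(s) = ¼ [ N(s)/N(I) + ∏_{c∈C(I)} ν(s^c) ].

Let L(s) = −log ν(s). A sequence of length one has ν = ½ and L = 1. Keeping only the first or only the second term in the bracket gives, for nonempty s,

  L(s) ≤ 2 + log r,  (3)

  L(s) ≤ 2 + Σ_c L(s^c).  (4)

We also have

  ν(sJ) ≤ ν(s), and ν(sJ) + ν(sJ′) ≤ ν(s) for J ≠ J′,  (5)

whenever the sequences shown are admissible. For empty s this holds because ν(J) = ½. For nonempty s, the next position corresponds to a word beginning with some condition c. Appending J to s appends J to s^c and leaves the other subsequences unchanged. The product term therefore satisfies both inequalities by induction on length. The term N(s)/N(I) plainly satisfies them too, and (5) follows.

Give a step with context s and outcome J the weight L(sJ) − L(s). By (5) this is nonnegative. Stop the session at any time after all the u_q have become basic, and let W be the total weight so far. We show that

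  the number of hand entries is at most W + n − 1.  (6)

There are three kinds of hand entry.

- A step with empty context has weight 1 and pays for itself.
- A hand entry may be the first step with its nonempty context s. Then both the instruction offered and the outcome continue s in behaviors of P. The prefix tree of the n behaviors has at most n−1 branching points, so there are at most n−1 such entries.
- Any other hand entry has a preceding step with the same nonempty context s. By the property above, the latest such step had a different outcome. If the two outcomes are J and J′, then (5) gives ν(sJ)ν(sJ′) ≤ ν(s)²/4. So the two weights add up to at least 2. Each step belongs to at most two of these pairs. The number of these entries is therefore at most the total weight of the steps with nonempty context.

This proves (6), and it remains to bound W.

Let s_q be the record of u_q at the moment it becomes basic. For the start instance q₀ this has length one, so L(s_{q₀}) = 1. By (1), the record of f = u_q c at that moment is s_q^c. The steps charged to (q,c) are exactly the later steps which extend the record of f, up to and including the step at which f becomes basic, if it ever does. Their weights telescope.

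If f = u_p for some instance p, their total weight is L(s_p) − L(s_q^c). This includes the case in which u_q and u_p become basic together, when the total is zero. There is one such transition for each p ≠ q₀.

For each of the other m−n+1 transitions, (3) bounds the total by 2 + log r − L(s_q^c). Adding over all transitions and using (4),

  W ≤ (m−n+1)(2 + log r) + Σ_q [ L(s_q) − Σ_c L(s_q^c) ] − L(s_{q₀})

   ≤ (m−n+1)(2 + log r) + 2n − 1

   = (m−n+1) log r + 2m + 1.

Together with (6), this gives the stated bound at every sufficiently late stopping time, which completes the proof.

The leading term cannot be improved, even by giving up shortest programs.

**Theorem 4.** Let d ≥ 2, k ≥ 1, 2ᵏ ≤ r and n ≥ 2ᵏ+2. For every deterministic synthesizer there is a program within the bounds n, d, r on which the orderly session has at least (d−1)(n−1−2ᵏ)k hand entries.

Take two instructions A₀ and A₁, each with conditions 1, …, d. Make an instance for each string y₁…y_k of bits. It carries A₀ or A₁ according to y₁, and all its transitions go to y₂…y_k0.

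Let the start instance lead to a tree of t = n−1−2ᵏ further instances. These carry distinct new instructions with d conditions each. The tree has (d−1)t+1 exits. Each exit f will lead to a string y(f), still to be chosen.

The set of paths does not depend on these strings. For |e| < k, the instruction I(fe) is determined by bit |e|+1 of y(f). For longer e it is A₀. Thus the first path whose instruction depends on bit j+1 of y(f) is f followed by j copies of condition 1. Call these the *deciding paths*.

When the session reaches a deciding path, choose its bit so that the synthesizer does not offer the correct instruction. This is consistent with all earlier steps, and it forces ((d−1)t+1)k hand entries. Reducing the resulting program changes no step of the session and increases none of n, d, r. This completes the proof.

Take k = ⌊log min(r, n/log n)⌋, and use m ≤ dn in Theorem 3.

**Corollary 1.** For d ≥ 2 and r ≤ n, the least worst-case number of hand entries which a deterministic synthesizer can achieve in the orderly session is

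  (1+o(1)) (d−1) n log r as r → ∞.

The pointer rule achieves it.

Several ideas in this section come from elsewhere. Counting wrong predictions is Littlestone's mistake-bound model [5]. The pointers resemble the preferred edges in the dynamic trees of Sleator and Tarjan [7]. The function ν is modeled on the context-tree weighting of Willems, Shtarkov and Tjalkens [9]. Here it need not be a probability, because (5) is required only for pairs of outcomes. This is why the bound does not depend on the number of different instructions. Theorem 4 uses a shattering construction, and the same leading term, with r = n, appears in Ishigami and Tani's determination of the VC dimension of automata [4].

## 6. AN EFFICIENT IMPLEMENTATION

The orderly session may contain exponentially many steps before the program is correct. The pointer rule does not have to process them all.

**Theorem 5.** In the orderly session, the program held by the pointer rule changes only at hand entries. Each revision can be computed from the hand entries alone, in time polynomial in n and d.

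Suppose a step is offered correctly. The old program executes the new sample, so by the lemma no path becomes basic. There is then no new fork and no new frontier path. If the context is a fork, its pointer already has the right value. The one frontier record which changes advances along the walk to its chosen candidate. Hence the program and the pointers are unchanged.

Now suppose a hand entry occurs at w while the program is H. Then w is the least path on which H fails. The pairs of instances of H and P reached by the proper prefixes of w are distinct, since otherwise w could be shortened. So |w| ≤ n².

Form H′ from H by unrolling the path w into |w|+1 new instances and placing the correct instruction at its end. Transitions which leave this path go where they went in H. Then H′ executes the whole new sample.

Given paths x < y in the sample, a breadth-first search on pairs of instances finds the least e, if any, for which H′ gives different instructions on xe and ye. The paths conflict exactly when such an e exists and ye ≤ w. In that case e marks the first disagreement of their records. Thus records can be compared in polynomial time without being written out.

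Only prefixes of w can become basic, because only their records change. We test them in increasing order against the earlier basic paths. Pairwise comparisons then give the branching structure of the prefix tree and the candidates of each of the at most dn frontier paths. A fork is stored as a basic path below it together with the word e marking its position. The context of w = fe, if it is a fork, is identified in the same way by e and the old candidate of f. The three parts of the rule can now be carried out directly, which completes the proof.

The user therefore need not run the examples which the program already handles. It is enough that he always show the least path on which it fails.

For deterministic finite automata, this protocol is known as learning from *smallest counterexamples*. A learner repeatedly proposes a language. If the proposal is wrong, the learner receives the least word, in the order of Section 3, on which it is wrong.

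**Corollary 2.** An unknown n-state deterministic automaton over d ≥ 2 letters can be learned in polynomial time, with deterministic automata as proposals and without knowledge of n, from at most

  ((d−1)n+1) log n + (2d+1)n + 1

smallest counterexamples. Every deterministic learner, whatever its proposals and running time, needs (1−o(1))(d−1)n log n of them in the worst case.

Regard the minimal automaton as a program with two instructions, accept and reject, each having the d letters as conditions. The proofs of the lemma and of Theorems 3 and 5 never use a special instruction at the start instance. One initial proposal reveals the instruction there.

Thereafter the learner proposes the program of the pointer rule, with missing transitions filled in arbitrarily. A smallest counterexample w reveals the instructions of all words up to w, and the proposal with w corrected describes them compactly. The learner advances the orderly session to w. It finds each successive hand entry by a product search and applies Theorem 5.

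At least one hand entry occurs during this advance. Otherwise the program would be unchanged and correct on w, and so would the proposal which extends it. Theorem 3, with m = dn and r ≤ n, gives the upper bound.

For the lower bound, use the construction of Theorem 4 with k = ⌊log(n/log n)⌋. Omit the start instance and let every tree instance carry A₀. If a proposal errs before the next deciding path, return its least error. Otherwise fix the bit of that path against the proposal and return the path. Each counterexample fixes at most one bit, which completes the proof.

Ibarra and Jiang [3] learned automata efficiently from O(dn³) smallest counterexamples. Birkendorf, Böker and Simon [2] reduced this to dn², the best polynomial-time bound for general automata of which we are aware. They obtained (1+o(1))dn log n efficiently for *leveled* automata, whose inputs have one fixed length. For general automata they obtained that bound by a counting strategy which is not known to be efficient. Their lower bound, proved for leveled automata, has leading term ¼dn log n. Corollary 2 gains a factor of order n/log n over their efficient algorithm and determines the leading constant.

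## 7. THE OVERRIDE FEATURE

The override command of [1] cuts from the stored traces all steps which use the transition about to be taken. It was provided so that the user could change his mind. He can also use it to remove steps which were never meant to stay.

In this section we allow such steps. We assume a spare condition ∗, such as an external switch, which the user can make true after any instruction other than halt. We also assume a supply of spare instructions not occurring in P.

**Theorem 6.** Under these assumptions, the user can make any shortest-program synthesizer, including Q₃, produce P with at most 2m hand entries and n overrides. At the end, all stored traces are traces of P. If P repeats no instruction, m hand entries are necessary.

Give each instance p of a repeated instruction its own spare instruction M_p, called its marker. Let P⁺ be P with an added transition under ∗ from each such p to M_p.

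The user first enters the paths u_q c in increasing order. Whenever one ends at an instance p having a marker, he extends it by ∗ and enters M_p. This takes at most 2m hand entries.

The paths u_q are now distinguished by their instructions or their markers. Every program executing the sample therefore has at least as many instances as P⁺. If it has exactly that many, the same instructions and markers determine the target of each transition. So P⁺ is the only shortest program.

The user next enters enough of the orderly session that P is the only shortest program for those paths alone. Throughout this stage P⁺ remains the only shortest program for the whole sample, so continue does all the work.

Finally, for each marked p he retraces u_p, makes ∗ true, and overrides the transition to M_p. At each point in this stage, a program executing the sample needs n ordinary instances and one for each remaining marker. The shortest program is thus P with the remaining markers attached. Each override consequently removes exactly the steps to M_p. These are final steps of their traces, so nothing else is lost. When all the markers are gone, the program is P.

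For the lower bound, continue can offer J after I under c only if the triple (I,c,J) already occurs in a stored trace. Overriding creates no new triple. If P repeats no instruction, its m transitions give m different triples, each of which must first be entered by hand. This completes the proof.

## 8. DISCUSSION

For ordered examples, insisting on a shortest program costs asymptotically nothing in worst-case hand entries. The excess cost of Q₃ comes from its choice among the shortest programs. When few instructions are repeated, as in the main example of [1], the choice hardly matters. When many are repeated, it makes the difference between r and log r corrections per branch. By Theorems 2 and 6, there are also programs for which entering false steps and withdrawing them saves a factor of order √r over every truthful session with Q₃ whose examples begin at start.

Three questions are not settled here. The worst-case cost of Q₃ under the best order of examples is only shown to lie between orders dn√r and dnr. Theorem 2 does not cover fragments which begin in the middle of the program, and these give the user some control over the labels. Finally, the lemma depends on every path being available as an example. It would be useful to know how much of Theorem 3 survives when the data make some paths impossible.

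## REFERENCES

[1] A. W. Biermann and R. Krishnaswamy, "Constructing programs from example computations," *IEEE Transactions on Software Engineering* SE-2 (1976), 141–153.

[2] A. Birkendorf, A. Böker and H. U. Simon, "Learning deterministic finite automata from smallest counterexamples," *SIAM Journal on Discrete Mathematics* 13 (2000), 465–491.

[3] O. H. Ibarra and T. Jiang, "Learning regular languages from counterexamples," *Journal of Computer and System Sciences* 43 (1991), 299–316.

[4] Y. Ishigami and S. Tani, "VC-dimensions of finite automata and commutative finite automata with k letters and n states," *Discrete Applied Mathematics* 74 (1997).

[5] N. Littlestone, "Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm," *Machine Learning* 2 (1988), 285–318.

[6] S. Porat and J. A. Feldman, "Learning automata from ordered examples," *Machine Learning* 7 (1991), 109–138.

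[7] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *Journal of Computer and System Sciences* 26 (1983), 362–391.

[8] B. A. Trakhtenbrot and Ya. M. Barzdin, *Finite Automata: Behavior and Synthesis*, North-Holland, 1973.

[9] F. M. J. Willems, Y. M. Shtarkov and T. J. Tjalkens, "The context-tree weighting method: basic properties," *IEEE Transactions on Information Theory* 41 (1995), 653–664.
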